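# A SHARP THRESHOLD FOR THE OUTER POOLS OF ITERATIVE STRUCTURAL RISK MINIMIZATION

Claude

*Autonomous unpublished manuscript*

Iterative structural risk minimization explores a tree of $[0,1]$-valued functions and cuts the branches whose risk exceeds the current minimum by a given tolerance. Koltchinskii's oracle inequality for this method involves an inner and an outer pool of functions. Their thresholds are kept apart by 20 times the expected sup-norm of the empirical process on the outer pool. We show that the critical value of this factor is 1. Consider $n$ observations, $N\ge n$ iterations and a fixed tolerance of at most $1/2$, and let $\omega=(n^{-1}\log N)^{1/2}\to0$. For factors above 1 an oracle inequality holds, with a remainder that is larger than the original one but tends to zero. For factors below 1 there are trees of classifiers on which the complexity term tends to zero, while every estimator has a constant worst-case excess risk. We also find how well the search based on the true risk can be matched when raising its thresholds by $\varepsilon$ gives a pool of complexity at most $r+\theta\varepsilon$, where $2\omega\le r\to0$. On the worst tree, the minimax excess risk is of order $r+\omega^{2/3}$ if $0<\theta<1$, and is bounded away from zero if $\theta>1$.

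Index Terms: Iterative Structural Risk Minimization, Oracle Inequalities, Minimax Lower Bounds, Self Bounding Algorithms, Empirical Process, Tree Codes

**1. Inner and outer pools in iterative risk minimization.** Let $X_1,\dots,X_n$ be independent observations in a measurable space $S$, with common distribution $P$ and empirical measure $P_n$. The risk of a function $f:S\to[0,1]$ is $P(f):=\int f\,dP$. In classification, $f$ is the indicator of the event that a decision rule errs. For a finite class $\mathcal F$, put
$$\Delta_n(\mathcal F):=\max_{f\in\mathcal F}|P_n(f)-P(f)|.$$

Koltchinskii (2001) suggested that an iterative algorithm should be charged for the functions it meets, and not for the whole class in which it moves. His model can be described as follows. By a *tree* we mean a finite rooted tree of height at most $N$, where $N\ge2$, in which each vertex $v$ carries a measurable label $f_v:S\to[0,1]$. This is what his extension operator produces when nothing is trimmed. The tree is known to the statistician. An *estimator* $\hat f$ is the label of a vertex chosen from the data by any rule, possibly randomized and of any computational cost. Throughout,
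$$\omega:=\sqrt{\frac{\log N}{n}}.$$

A probability measure $Q$ and a sequence of thresholds $b=(b_1,\dots,b_{N-1})$ determine a *search*. The root is visited and survives. All children of a surviving vertex are visited. A visited vertex $v$ of depth $k$, $1\le k<N$, survives if and only if $Q(f_v)<b_k$. The *pool* $\mathcal F_k(Q,b)$ consists of the labels of the visited vertices of depth at most $k$. It depends only on $b_1,\dots,b_{k-1}$, so thresholds can be defined recursively.

The *ideal search* with tolerance $\delta>0$ uses the true risk:
$$\mathcal F_k:=\mathcal F_k(P,a),\qquad a_k:=\min_{\mathcal F_k}P+\delta. \tag{1.1}$$
Given $\kappa^+,\kappa^-\ge0$ and $\tau>0$, the *outer* and *inner* pools $\mathcal F_k^\pm:=\mathcal F_k(P,a^\pm)$ are defined by
$$\begin{aligned}
a_k^+&:=\min_{\mathcal F_k^-}P+\delta+\kappa^+\mathbb E\Delta_n(\mathcal F_k^+)+\tau,\\
a_k^-&:=\min_{\mathcal F_k^+}P+\delta-\kappa^-\mathbb E\Delta_n(\mathcal F_k^+)-\tau.
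\end{aligned}\tag{1.2}$$
Take $\kappa^+=\kappa^-=10$ and $\tau=(12t+4)/\sqrt n$. Theorem 3.2 of Koltchinskii (2001) then provides an estimator, based on Rademacher penalties, such that with probability at least $1-6Ne^{-t^2/2}$
$$P(\hat f)\le\min_{\mathcal F_N^-}P+5\,\mathbb E\Delta_n(\mathcal F_N^+)+\tau/2. \tag{1.3}$$

The definition (1.2) contains a feedback. A larger outer pool calls for a larger safety margin, and a larger margin enlarges the outer pool. Thus $\mathcal F_N^+$ can be huge even when the ideal search visits few functions. We ask how much of this feedback is unavoidable.

Our first answer is that the critical value of $\kappa^++\kappa^-$ is 1. Above this value, a version of (1.3) holds with a remainder of order $\omega/\sqrt\tau$, provided that $C\omega\le\tau\le1$ (Corollary 2.2). Below it, and for $N\ge n$, no estimator satisfies such an inequality, whatever constant replaces 5 and however slowly the remainder tends to zero (Theorem 3.1).

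The second answer does not refer to the particular recursion (1.2). For $\varepsilon\ge0$, let
$$\mathcal F^\varepsilon:=\mathcal F_N(P,a+\varepsilon)$$
be the pool obtained by raising each threshold of the ideal search by $\varepsilon$. Let $\varphi$ be a nondecreasing function on $[0,\infty)$. We say that $P$ *has profile* $\varphi$ if
$$\mathbb E\Delta_n(\mathcal F^\varepsilon)\le\varphi(\varepsilon)\quad\text{for all }\varepsilon\ge0.$$
The *minimax excess risk* $M(\varphi)=M(\varphi;n,N,\delta)$ is the infimum of those $y\ge0$ for which every tree admits an estimator satisfying
$$\mathbb P\Big\{P(\hat f)>\min_{\mathcal F_N}P+y\Big\}\le\frac14\quad\text{for all $P$ with profile }\varphi.$$
For $N\ge n$, we show that $M(\varphi)$ is governed by the first point at which $\varphi$ crosses the diagonal, and by a second term that reflects the uncertainty about the thresholds $a_k$. For linear profiles this yields the transition at slope 1 stated in the abstract (Corollary 3.4).

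The closest earlier results are upper bounds. Besides (1.3), they include the self bounding algorithms of Freund (1998) and the microchoice bounds of Langford and Blum (2003). We know of no earlier minimax lower bound for the pools (1.2). Fixed points of complexity functions are familiar from local Rademacher complexities (Bartlett, Bousquet and Mendelson (2005), Koltchinskii (2006)), and their sharpness for empirical minimizers is discussed by Bartlett and Mendelson (2006). That theory controls entire sublevel sets of the risk. Here only the part reachable from the root is controlled, and our lower bounds concern all estimators.

Several ideas in the proofs come from elsewhere. The induction that confines an empirical search to a deterministic pool is that of Freund and Koltchinskii. Counting discretized monotone sequences is the device behind the cube root bound of Blum and Hardt (2015) for leaderboards. In their problem the exponent $1/3$ can be improved (Hardt (2017)), whereas in ours it cannot. Our first example is a Bernoulli version of the hidden path model of Arias-Castro, Candès, Helgason and Zeitouni (2008). We analyze it by the fractional moment and conditioning arguments used for branching random walks (Kahane and Peyrière (1976), Lyons (1997)). On this example the search resembles threshold decoding (Simmons (1990)) of a tree code whose rate is just above capacity.

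Section 2 contains the upper bound. The lower bounds are stated in Section 3 and proved in Section 4.

**2. Oracle inequalities with narrow outer pools.** Fix $\kappa>1$ and $0<\tau\le1$. Split the sample into two parts of sizes $n_1:=\lceil n/\kappa\rceil$ and $n_2:=n-n_1$, with empirical measures $P'$ and $P''$. Put $G:=\lceil2/\tau\rceil$. Let $\mathcal D$ be the set of nonincreasing sequences of length $N-1$ with values in the grid $\{0,1/G,\dots,1,\infty\}$. Such a sequence is determined by the multiplicities of its finite values, so
$$\operatorname{card}(\mathcal D)\le N^{G+1}\le N^{4/\tau}. \tag{2.1}$$
For $d\in\mathcal D$, let $\hat f_d$ minimize $P'$ over $\mathcal F_N(P',d)$. Let $\hat f$ minimize $P''$ over $\{\hat f_d:d\in\mathcal D\}$. Ties are broken in a fixed order. This estimator serves to show what is statistically possible, and we make no claim about its computational efficiency.

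**2.1. Theorem.** *For each $\kappa>1$ there is a constant $C=C(\kappa)$ with the following property. Let $t>0$ and $C\sqrt{(\log N+t)/n}\le\tau\le1$. Let $P$ be any distribution, $b$ any nonincreasing real sequence, and $b^+$ any real sequence such that*
$$b_k^+\ge b_k+\kappa\,\mathbb E\Delta_n(\mathcal F_k(P,b^+))+\tau,\qquad1\le k<N. \tag{2.2}$$
*Then, with probability at least $1-3e^{-t}$,*
$$P(\hat f)\le\min_{1\le k\le N}\Big[\min_{\mathcal F_k(P,b)}P+\kappa\,\mathbb E\Delta_n(\mathcal F_k(P,b^+))\Big]+C\sqrt{\frac{\tau^{-1}\log N+t}{n}}. \tag{2.3}$$

The sequences $b$ and $b^+$ may depend on $P$. The proof uses Hoeffding's inequality and the bounded difference inequality
$$\mathbb P\{\Delta_n(\mathcal F)\ge\mathbb E\Delta_n(\mathcal F)+\lambda\}\le e^{-2n\lambda^2} \tag{2.4}$$
(McDiarmid (1989)). It also uses the fact that $n\mathbb E\Delta_n(\mathcal F)$ is nondecreasing in $n$, which follows from Jensen's inequality.

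**Proof of Theorem 2.1.** Write $\mathcal G_j:=\mathcal F_j(P,b^+)$ and
$$\lambda:=\sqrt{\frac{\log N+t}{2n_1}},\qquad\lambda':=\sqrt{\frac{\log(2\operatorname{card}(\mathcal D))+t}{2n_2}}.$$
If $C$ is large enough, the assumption on $\tau$ ensures that $4\lambda\le\tau$ and $n_2\ge(\kappa-1)n/(2\kappa)\ge1$.

Let $k$ attain the minimum in (2.3). Let $v^*$ have the least risk among the vertices of depth at most $k$ visited by the $(P,b)$-search. Each of the following events has probability at least $1-e^{-t}$:

(a) $P'(f_v)\le P(f_v)+\lambda$ for $v=v^*$ and for all ancestors of $v^*$ other than the root;

(b) $\max_{f\in\mathcal G_j}|P'(f)-P(f)|\le\kappa\mathbb E\Delta_n(\mathcal G_j)+\lambda$ for $j=1,\dots,N$;

(c) $|P''(\hat f_d)-P(\hat f_d)|\le\lambda'$ for all $d\in\mathcal D$.

For (a) and (c) we use Hoeffding's inequality, conditionally on the first part of the sample in the case of (c). For (b) we use (2.4) and $\mathbb E\Delta_{n_1}\le\kappa\mathbb E\Delta_n$. Suppose that all three events occur.

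For $j<k$, let $d_j$ be the least grid value that is at least $b_j+\lambda$. For $j\ge k$, let $d_j:=0$. Then $d\in\mathcal D$, and by (a) the $(P',d)$-search visits $v^*$.

We claim that every vertex visited by the $(P',d)$-search is visited by the $(P,b^+)$-search. This is clear at depths 0 and 1. Let a vertex $v$ of depth $j\ge1$ be visited by both searches and survive in the first. Then $d_j>0$, so $j<k$. If $d_j=\infty$, then $b_j^+\ge b_j+\lambda>1$, and $v$ survives in the second search. Otherwise $d_j\le b_j+\lambda+\tau/2$, and (b) and (2.2) give
$$P(f_v)<d_j+\kappa\mathbb E\Delta_n(\mathcal G_j)+\lambda\le b_j^+.$$
Again $v$ survives in the second search, and the claim follows by induction.

Hence $f_{v^*}\in\mathcal F_N(P',d)\subset\mathcal G_k$. By (a), (b) and (c),
$$P(\hat f)\le P(\hat f_d)+2\lambda'\le P(f_{v^*})+\kappa\mathbb E\Delta_n(\mathcal G_k)+2\lambda+2\lambda'.$$
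In view of (2.1), this is (2.3). □

**2.2. Corollary.** *Suppose that $\kappa:=\kappa^++\kappa^->1$ in (1.2), and let $t,\tau$ be as in Theorem 2.1. For every $P$, with probability at least $1-3e^{-t}$,*
$$P(\hat f)\le\min_{1\le k\le N}\Big[\min_{\mathcal F_k^-}P+\kappa\,\mathbb E\Delta_n(\mathcal F_k^+)\Big]+C\sqrt{\frac{\tau^{-1}\log N+t}{n}}.$$

**Proof.** By induction on $k$, we have $\mathcal F_k^-\subset\mathcal F_k^+$ and $a_k^+-a_k^-\ge\kappa\mathbb E\Delta_n(\mathcal F_k^+)+2\tau$. The sequence $a^-$ is nonincreasing because the pools $\mathcal F_k^+$ increase. Apply Theorem 2.1 with $b=a^-$ and $b^+=a^+$. □

**2.3. Corollary.** *For each $\kappa>1$ there is a constant $C$ such that, if $C\omega\le\tau\le1$ and $\kappa\varphi(\varepsilon)+\tau\le\varepsilon$, then*
$$M(\varphi)\le\kappa\varphi(\varepsilon)+\frac{C\omega}{\sqrt\tau}.$$

**Proof.** Apply Theorem 2.1 with $b=a$, $b^+=a+\varepsilon$ and $t=3$. □

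The smaller constants have a price. For $\tau$ of order $\omega$, the remainder in Corollary 2.2 is of order $\omega^{1/2}$, while that in (1.3) is of order $\omega$.

**3. Lower bounds for iterative structural risk minimization.** From now on we assume that
$$N\ge n,\qquad0<\delta\le1/2.$$
All three theorems below are proved with trees whose labels are indicators, so they apply to classification. The first one is the converse of Corollary 2.2.

**3.1. Theorem.** *Suppose that $\kappa^++\kappa^-<1$ in (1.2). There are constants $c,C>0$, depending only on $\kappa^\pm$, such that the following holds whenever $n\ge C$ and $\tau+\omega\le c\delta$. There is a tree on which, for every estimator $\hat f$, some distribution $P$ satisfies*
$$\mathbb E\Delta_n(\mathcal F_N^+)\le C(\tau+\omega)\qquad\text{and}\qquad\mathbb P\Big\{P(\hat f)\ge\min_{\mathcal F_N^-}P+c\Big\}\ge\frac12.$$

The next two theorems correspond to the two terms in Corollary 2.3.

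**3.2. Theorem.** *For each $\eta\in(0,1/2)$ there are $x_0>0$ and $n_0$ such that the following holds for $n\ge n_0$ and $\omega\le x\le x_0$. If*
$$\varphi(\varepsilon)\ge(1+\eta)\varepsilon+2\omega\quad\text{for }0\le\varepsilon\le x,$$
*then $M(\varphi)\ge(1-\eta)x$.*

**3.3. Theorem.** *If $\varphi(0)\ge2\omega$ and $\omega\le\varepsilon\le\delta/16$, then*
$$M(\varphi)\ge\frac1{160}\Big(\varphi(\varepsilon)\wedge\frac{\omega}{\sqrt\varepsilon}\Big).$$

**3.4. Corollary.** *Let $\delta$ be fixed, and let $n\to\infty$ and $\omega\to0$.*

*(i) Let $\varphi(\varepsilon)=r+\theta\varepsilon$, where $\theta$ is fixed and $2\omega\le r\to0$. Then*
$$M(\varphi)\asymp r+\Big(\frac{\log N}{n}\Big)^{1/3}\quad\text{if }0<\theta<1,\qquad\liminf M(\varphi)>0\quad\text{if }\theta>1.$$

*(ii) Fix a continuous nondecreasing function $g$ such that $g(u)>u$ on $[0,1)$ and $g(u)<u$ on some interval $(1,1+c)$. Let $\varphi(\varepsilon)=xg(\varepsilon/x)$, where $x\to0$ and $x/\omega^{2/3}\to\infty$. Then $M(\varphi)/x\to1$.*

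Part (ii) says that, in this range, the minimax excess risk is the first fixed point of the profile, with constant 1. For a linear profile with $\theta<1$ and $\omega^{2/3}\ll r\ll1$, it gives
$$M(\varphi)\sim\frac r{1-\theta}=r+\theta r+\theta^2r+\cdots.$$
The first term bounds the complexity of the functions that the ideal search visits. Each further term is one round of the feedback between the margin and the pool. On the worst tree, every estimator pays for all these rounds.

Theorem 3.3 shows that the remainder in Theorem 2.1 has the right order when $t$ is fixed and $C\omega\le\tau\le\delta/32$. To see this, take $b=a$ and $b^+=a+\varepsilon$ with $\varepsilon=\tau+2\kappa\omega$, and let $\varphi$ equal $2\omega$ on $[0,\varepsilon]$ and 1 beyond. It also explains why the outer thresholds in (1.2) are measured from the minimum over the *inner* pool. If they are measured from the minimum over the ideal pool, that minimum cannot in general be matched with a remainder of order $\omega$.

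We do not treat the critical cases $\theta=1$ and $\kappa^++\kappa^-=1$. We also leave open the least value of $\kappa^++\kappa^-$ for which (1.3) can hold with its original remainder of order $\omega$. It lies between 1 and 20.

**4. Proofs of the lower bounds.** We use a standard maximal inequality. If $t>0$ and $\mathbb Ee^{\pm t\xi_i}\le e^V$ for $i=1,\dots,D$, then Jensen's inequality gives
$$\mathbb E\max_i|\xi_i|\le\frac{\log(2D)+V}{t}. \tag{4.1}$$
By Hoeffding's lemma, it follows that every finite class of $[0,1]$-valued functions satisfies
$$\mathbb E\Delta_n(\mathcal F)\le\sqrt{\frac{\log(2\operatorname{card}(\mathcal F))}{2n}}. \tag{4.2}$$

In both examples, $S$ is the disjoint union of the interval $[0,3/4]$ and a finite set $S'$. Every distribution that we use is Lebesgue measure on the interval and gives mass $1/4$ to $S'$. For $0\le p\le3/4$, let $J(p)$ be the indicator of $[0,p]$, so that its risk is $p$. Functions on $S'$ are extended by zero to the interval.

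An extension operator gives different labels to different children. This can always be arranged by adjoining, for each vertex, a point of probability zero at which only the label of that vertex equals 1.

*The first example.* Fix $\eta\in(0,1/2)$ and put $\gamma:=\eta/5$. By Taylor's formula, there is $x_0\in(0,1/16]$ such that for all $0<\mu\le4x_0$
$$\begin{aligned}
\rho:=\tfrac12\big[(1+2\mu)^{1+\gamma}+(1-2\mu)^{1+\gamma}\big]&\le1+2\gamma(1+2\gamma)\mu^2,\\
\cosh(2\mu)&\le1+2(1+\gamma)\mu^2.
\end{aligned}\tag{4.3}$$
Let $\omega\le x\le x_0$ and $0<\sigma\le\delta$. Put
$$\mu:=4x,\qquad L:=\Big\lceil\frac{(1+3\gamma)n\mu^2}{2\log2}\Big\rceil.$$
Since $x\ge\omega$, we have $L\ge\log n$. Therefore, for $n\ge n_0(\eta)$,
$$1+3\gamma\le\frac{2L\log2}{n\mu^2}\le1+5\gamma,\qquad2(L+1)\le N. \tag{4.4}$$

The vertices of the tree are the binary words $u$ of length $|u|\le L$. The root is the empty word $\emptyset$, and $u|j$ denotes the prefix of $u$ of length $j$. The set $S'$ is a disjoint union of cells $S_1,\dots,S_L$. A point of $S_j$ consists of a bit $z_\emptyset$ and of one bit $z_u$ for each word $u$ of length $j$.

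For each word $s$ of length $L$, define a distribution $P_s$ as follows. Every cell has mass $1/(4L)$. Given the cell, the bits are independent. The bit $z_u$ has mean $1/2-\mu$ if $u$ is a prefix of $s$ (the empty word included), and mean $1/2$ otherwise.

Let $h_u$ equal $z_{u|j}$ on $S_j$ for $j\le|u|$, and $z_\emptyset$ on the remaining cells. The labels are
$$f_u:=\begin{cases}h_u+J(1/8)&\text{if }u=\emptyset,\\ h_u+J(1/8+\delta-\sigma)&\text{if }0<|u|<L,\\ h_u&\text{if }|u|=L.\end{cases}$$
Let $e(u)$ be $|u|$ minus the length of the longest common prefix of $u$ and $s$, and put $m_*:=(1/2-\mu)/4$. Then
$$P_s(h_u)=m_*+x\,e(u)/L.$$
The root has the least risk among all vertices of depth less than $L$. Hence $a_k=m_*+1/8+\delta$ for $k<L$, and
$$P_s(f_u)=a_{|u|}-\sigma+x\,e(u)/L,\qquad0<|u|<L. \tag{4.5}$$
In particular, the ideal search reaches the leaf $s$. Its risk $m_*$ is the least in the tree.

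**4.1. Lemma.** *For $n\ge n_0(\eta)$, under each $P_s$ and for all $\varepsilon\ge0$,*
$$\mathbb E\Delta_n(\mathcal F^\varepsilon)\le(1+\eta)\big((\varepsilon+\sigma)\wedge x\big)+\tfrac32\omega.$$

**Proof.** Let $E$ be the largest value of $e(u)$ over the vertices visited by the $(P_s,a+\varepsilon)$-search. By (4.5), the parent $u'$ of a visited vertex satisfies $xe(u')/L<\varepsilon+\sigma$. Also, $E\le L$ and $x/L\le(\log2)/(8nx)\le\omega/8$. Therefore
$$xE/L\le(\varepsilon+\sigma)\wedge x+\omega/8. \tag{4.6}$$

Let $g_u$ equal $z_{u|j}-1/2$ on $S_j$ for $|u|-e(u)<j\le|u|$, and zero elsewhere. The function $f_u-g_u$ takes values in $[0,1]$, and for fixed $s$ it depends only on the pair $(|u|,e(u))$. There are at most $(L+1)^2$ such functions. By (4.2) and (4.4), they contribute at most $\omega$ to $\mathbb E\Delta_n(\mathcal F^\varepsilon)$.

The function $g_u$ takes each of the values $\pm1/2$ with probability $e(u)/(8L)$ and is zero otherwise. Thus $P_s(g_u)=0$, and for $e(u)\le E$ we get from (4.3)
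$$\mathbb E\exp\{\pm4\mu nP_n(g_u)\}=\Big(1+\frac{e(u)}{4L}(\cosh2\mu-1)\Big)^n\le\exp\Big\{\frac{(1+\gamma)n\mu^2E}{2L}\Big\}.$$
At most $L2^E$ words have $1\le e(u)\le E$. By (4.1) and (4.4),
$$\mathbb E\max_{e(u)\le E}|P_n(g_u)|\le\frac{\log(2L)+E\log2}{4\mu n}+\frac{(1+\gamma)\mu E}{8L}\le\frac{\omega^2}{16x}+(1+3\gamma)\frac{xE}{L}.$$
It remains to add the two contributions and to use (4.6), $x\ge\omega$ and $\gamma\le1/10$. □

**4.2. Lemma.** *If $n_0(\eta)$ is large enough and $n\ge n_0(\eta)$, then for every estimator $\hat f$ there is a word $s$ such that, under $P_s$,*
$$\mathbb P\{P_s(\hat f)\ge m_*+(1-\eta)x\}\ge1/2.$$

**Proof.** Draw $s$ uniformly at random. We first show that, for some $l$ depending only on $\eta$, no rule $\hat u$ guesses the prefix $s|l$ with probability greater than $1/2$.

Let $Q$ be defined like $P_s$, except that all bits $z_u$ with $u\ne\emptyset$ are fair. The density $dP_s/dQ$ equals $1+2\mu(1-2z_{s|j})$ on $S_j$, and 1 on the interval. Let $\Lambda_{s,i}$ be the product of the values of this density at the observations that fall in $S_1\cup\dots\cup S_i$. Thus $\Lambda_{s,L}$ is the likelihood ratio of the sample. For a word $u$ of length $l$, put
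$$W_u:=2^{-L}\sum_{s':\,s'|l=u}\Lambda_{s',L}.$$
For any event $A$ determined by the sample and by the randomization of the rule, $\mathbb P(\{s|l=u\}\cap A)=\mathbb E_QW_uI_A$. Taking $A=\{\hat u=u,\ W_u\le1/4\}$ and summing over $u$, we obtain
$$\mathbb P\{\hat u=s|l\}\le\tfrac14+\mathbb P\{W_{s|l}>\tfrac14\}\le\tfrac14+4^\gamma\,\mathbb EW_{s|l}^\gamma. \tag{4.7}$$

Condition on $s$, on the cells in which the observations fall, and on the observed bits indexed by prefixes of $s$. All other bits remain independent and fair. If the longest common prefix of $s'$ and $s$ has length $i$, the conditional mean of $\Lambda_{s',L}$ is therefore $\Lambda_{s,i}$. There are at most $2^{L-i}$ such words $s'$. So the conditional mean of $W_{s|l}$ is at most $\sum_{i=l}^L2^{-i}\Lambda_{s,i}$.

The function $y\mapsto y^\gamma$ is concave and subadditive. Together with (4.3) and (4.4), this gives
$$\begin{aligned}
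\mathbb EW_{s|l}^\gamma&\le\sum_{i=l}^L2^{-\gamma i}\,\mathbb E\Lambda_{s,i}^\gamma=\sum_{i=l}^L2^{-\gamma i}\Big(1+\frac{i(\rho-1)}{4L}\Big)^n\\
&\le\sum_{i\ge l}2^{-\gamma i}\,2^{\gamma i(1+2\gamma)/(1+3\gamma)}\le\sum_{i\ge l}2^{-\gamma^2i/2}.
\end{aligned}$$
Choose $l=l(\eta)$ so large that the right hand side of (4.7) is at most $1/2$. Then choose $n_0$ so large that $L\ge l/\eta$.

Every label other than a leaf has risk at least $m_*+1/8$. Hence $P_s(\hat f)<m_*+(1-\eta)x$ is possible only if the estimator selects a leaf $u$ with $e(u)<(1-\eta)L$. Such a leaf has the prefix $s|l$. On average over $s$, this happens with probability at most $1/2$. □

**Proof of Theorem 3.1.** Put $\kappa:=\kappa^++\kappa^-$ and choose $\eta\in(0,1/2)$ with $(1+\eta)\kappa<1$. Define
$$y:=\frac{6\tau+2\omega}{1-(1+\eta)\kappa},\qquad\varepsilon:=\kappa^+y+\tau,\qquad\sigma:=\kappa^-y+2\tau.$$
If $c$ is small enough, then $\sigma\le\delta$ and $\omega\le x_0$, so we may use the first example with $x=x_0$. By Lemma 4.1,
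$$\mathbb E\Delta_n(\mathcal F^\varepsilon)\le(1+\eta)(\kappa y+3\tau)+\tfrac32\omega\le y.$$

For $k<L$, the minima in (1.1) and (1.2) all equal the risk of the root. If $a_j^+\le a_j+\varepsilon$ for all $j<k$, then $\mathcal F_k^+\subset\mathcal F^\varepsilon$, and hence $a_k^+\le a_k+\kappa^+y+\tau=a_k+\varepsilon$. By induction, $\mathcal F_N^+\subset\mathcal F^\varepsilon$. This proves that $\mathbb E\Delta_n(\mathcal F_N^+)\le y\le C(\tau+\omega)$.

It also shows that $a_k^-\ge a_k-\kappa^-y-\tau>a_k-\sigma$ for $k<L$. By (4.5), the inner pool contains the leaf $s$, so $\min_{\mathcal F_N^-}P_s=m_*$. Lemma 4.2 completes the proof, with $c\le x_0/2$. □

**Proof of Theorem 3.2.** Use the first example with $\sigma:=\delta\wedge(\omega/4)$. By Lemma 4.1,
$$\mathbb E\Delta_n(\mathcal F^\varepsilon)\le(1+\eta)(\varepsilon\wedge x)+2\omega\le\varphi(\varepsilon\wedge x)\le\varphi(\varepsilon).$$
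Thus every $P_s$ has profile $\varphi$. Since $\min_{\mathcal F_N}P_s=m_*$, the result follows from Lemma 4.2. □

*The second example.* Here the times at which the running minimum drops encode a word. The word determines the leaf that the ideal search reaches, but the sample reveals little about it.

Under the assumptions of Theorem 3.3, put
$$q:=\lfloor\sqrt N\rfloor,\qquad K:=\Big\lfloor\frac1{32\varepsilon}\wedge\frac{\varphi(\varepsilon)^2}{4\omega^2}\Big\rfloor,\qquad\alpha:=\sqrt{\frac{K\log q}{8n}},\qquad\zeta:=\frac1{8n}.$$
Since $\omega\le\varepsilon\le1/32$ and $\varphi(\varepsilon)\ge2\omega$, we have $q\ge16$, $1\le K\le\sqrt n/32$, $\alpha\le1/2$ and $\zeta\le\delta$.

Let $\mathcal W:=\{1,\dots,q\}^K$. A point of $S'$ consists of bits $z_u$, $u\in\mathcal W$, and of a mark $y\in\mathcal W\cup\{\emptyset\}$. For $s\in\mathcal W$, these variables are independent under $P_s$, conditionally on $S'$. The bit $z_s$ has mean $1/2-\alpha$, and all other bits are fair. The mark equals $s$ with conditional probability $4\zeta$, and $\emptyset$ otherwise.

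For $1\le i\le K$, $1\le w\le q$ and $0\le j\le2q$, define
$$m_i:=\tfrac14-4\varepsilon(i-1),\qquad m_{i,w}(j):=m_i-2\varepsilon I_{\{j\ge w\}}-2\varepsilon I_{\{j>2q-w\}}.$$
Each sequence $m_{i,w}$ descends from $m_i$ to $m_i-4\varepsilon\ge1/8$. For fixed $i$, any two of these sequences differ by at most $2\varepsilon$. Moreover, for all $w\ne w'$,
$$m_{i,w}(j)=m_{i,w'}(j)+2\varepsilon\quad\text{for some }j. \tag{4.8}$$
Indeed, take $j=w'$ if $w>w'$, and $j=2q+1-w'$ if $w<w'$.

A *block of stage $i$* consists of $2q$ chains attached to a common vertex. The vertices of each chain are numbered $j=0,\dots,2q$. For each $w=1,\dots,q$ there are two chains.

- The *route* $w$ has the labels $J(m_{i,w}(j)+\delta-\varepsilon)$.
- The *control chain* $w$ has the label $J(m_i+\delta-\zeta)+I_{\{y\ne\emptyset,\ y_i\ne w\}}$ at $j=0$, and the labels $J(m_{i,w}(j))$ at $j\ge1$.

The root has the label $J(1/4)$ and carries a block of stage 1. For $i<K$, the end of every route of stage $i$ carries a block of stage $i+1$. The ends of the routes of stage $K$ correspond to the words $u\in\mathcal W$. Each of them has a single child, with the label $z_u$. The height of the tree is $K(2q+1)+1\le N$.

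**4.3. Lemma.** *Under $P_s$, the ideal threshold at position $j$ of stage $i$ is $m_{i,s_i}(j)+\delta$. For every $0\le\varepsilon'\le\varepsilon$, the $(P_s,a+\varepsilon')$-search enters exactly one block of each stage, and $z_s$ is the only one of the labels $z_u$ that it reaches.*

**Proof.** Suppose that the ideal search enters just one block of stage $i$, and does so with running minimum $m_i$. This is true for $i=1$.

At position 0, the routes have risk $m_i+\delta-\varepsilon$, and the control chain $w$ has risk $m_i+\delta-\zeta I_{\{w=s_i\}}$. None of these risks is below $m_i$, so the threshold is $m_i+\delta$. Of the control chains, only the one with $w=s_i$ survives.

At position $j\ge1$, this chain has risk $m_{i,s_i}(j)$, while every route has risk at least $m_{i,s_i}(j)+\delta-3\varepsilon$. The running minimum is therefore $m_{i,s_i}(j)$, and the control chain survives to its end. This gives the stated thresholds.

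Now raise these thresholds by any $\varepsilon'\in[0,\varepsilon]$. The route $s_i$ stays below them. By (4.8), every other route has, at some position $j$, the risk $m_{i,s_i}(j)+\delta+\varepsilon$, and it does not survive there. Hence the end of the route $s_i$ is the only route end that survives. The case $\varepsilon'=0$ completes the induction on $i$, and the general case proves the second assertion. □

**Proof of Theorem 3.3.** By Lemma 4.3, for $\varepsilon'\le\varepsilon$ the pool $\mathcal F^{\varepsilon'}$ has at most $2+2qK(2q+1)\le N^2$ elements. The whole tree has at most $q^KN^2\le N^{3K}$ vertices. By (4.2),
$$\mathbb E\Delta_n(\mathcal F^{\varepsilon'})\le\begin{cases}2\omega\le\varphi(0)&\text{if }\varepsilon'\le\varepsilon,\\ 2\omega\sqrt K\le\varphi(\varepsilon)&\text{if }\varepsilon'>\varepsilon.\end{cases}$$
So every $P_s$ has profile $\varphi$. The ideal search finds the label $z_s$, whose risk is $1/8-\alpha/4$. Every other label has risk at least $1/8$.

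Draw $s$ uniformly from $\mathcal W$. Replacing all marks by $\emptyset$ changes the sample with probability at most $n\zeta=1/8$. The law of the modified sample has Kullback–Leibler divergence at most $n\alpha^2$ from the corresponding law with all bits fair. By Fano's inequality (Cover and Thomas (2006)), an estimator selects $z_s$ with probability at most
$$\frac18+\frac{n\alpha^2+\log2}{K\log q}\le\frac18+\frac18+\frac14=\frac12.$$
Thus $M(\varphi)\ge\alpha/4$. Finally, $\log q\ge\frac13\log N$, and $\lfloor v\rfloor\ge v/2$ for $v\ge1$. Therefore
$$\frac\alpha4\ge\frac{\omega\sqrt K}{20}\ge\frac1{160}\Big(\varphi(\varepsilon)\wedge\frac\omega{\sqrt\varepsilon}\Big).\qquad\square$$

**Proof of Corollary 3.4.** Throughout the proof, $n$ is large enough.

(i) If $\theta>1$, apply Theorem 3.2 with $\eta=(\theta-1)\wedge\frac14$ and $x=x_0$.

Let $0<\theta<1$, and choose $\kappa>1$ with $\kappa\theta<1$. Corollary 2.3 with $\tau=\omega^{2/3}$ and $\varepsilon=(\kappa r+\tau)/(1-\kappa\theta)$ gives the upper bound. Theorem 3.3 with $\varepsilon=\omega^{2/3}$ gives $M(\varphi)\ge\theta\omega^{2/3}/160$. This suffices unless $r\ge\omega^{2/3}$. In that case, Theorem 3.2 with $\eta=1/4$ and $x=r/2$ gives $M(\varphi)\ge3r/8$.

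(ii) Fix $u_0\in(0,1)$. The function $g(u)-u$ is bounded away from zero on $[0,u_0]$, and $\omega/x\to0$. Hence, for every sufficiently small $\eta$, Theorem 3.2 applies on $[0,u_0x]$ and gives $M(\varphi)\ge(1-\eta)u_0x$.

Next, fix $u_1>1$ with $g(u_1)<u_1$, and choose $\kappa>1$ with $\kappa g(u_1)<u_1$. Corollary 2.3 with $\varepsilon=u_1x$ and $\tau=\omega^{2/3}$ gives $M(\varphi)\le u_1x+C\omega^{2/3}$. Divide both bounds by $x$, let $n\to\infty$, and then let $\eta\to0$, $u_0\uparrow1$ and $u_1\downarrow1$. □
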